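\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}

\title{\bf The exact price of strong mixing for deep regression\\ with minimum error entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
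\maketitle

\noindent\textbf{Abstract}:
Kengne and Wade studied two deep network estimators based on the minimum error entropy (MEE) principle, one sparsity-constrained (NPDNN) and one sparse-penalized (SPDNN). For strongly mixing data with Gaussian errors, their risk bounds are optimal up to a logarithmic factor. We determine how far these bounds can be improved. On H\"older and composition H\"older classes, the minimax excess risk under geometric strong mixing is of order $n^{-\kappa/(\kappa+\gamma)}$, as for independent data; here $\gamma$ is the entropy exponent of the class and $\kappa$ depends on the error density. Neither estimator attains this rate. We construct one mixing process on which all the estimators along the regularization path, short of the interpolation regime, have excess risk at least of order $(\log n/n)^{\kappa/(\kappa+\gamma)}$. Data-driven tuning therefore cannot remove the logarithm. The bound is attained, and we find the exact order of the worst-case risk as a function of the sparsity and of the penalty level. For Gaussian errors, these are statements about deep least squares.

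\section{Introduction}
Most risk bounds for regression with deep neural networks (DNN) are optimal up to a power of $\log n$. For independent observations, see for instance \cite{SH,KL,OK}; in that setting the logarithms can sometimes be removed \cite{OB}. For dependent observations, see among others \cite{MS,KFK,KW24,KW}. Dependence brings further logarithms into the proofs, through blocking or through the Bernstein inequality of \cite{MPR}. We show that one of them is real, and that it is due to the estimator and not to the statistical problem.

\medskip
We work in the model of Kengne and Wade \cite{KW}. One observes $(X_1,Y_1),\dots,(X_n,Y_n)$ from a stationary, geometrically strongly mixing process with
\begin{equation}\label{model}
Y_t=h_0(X_t)+\xi_t,\qquad X_t\in[0,1]^d .
\end{equation}
The errors $\xi_t$ are i.i.d.\ with a known density $f$, and $\xi_t$ is independent of $X_t$. The empirical entropy and the excess risk of a predictor $h$ are
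\[
\widehat R_n(h)=-\frac1n\sum_{t=1}^n\log f(Y_t-h(X_t)),\qquad
\cE(h)=\E\big[\log f(\xi_0)-\log f(Y_0-h(X_0))\big].
\]
The NPDNN estimator minimizes $\widehat R_n$ over the networks with at most $S$ nonzero weights. The SPDNN estimator minimizes $\widehat R_n$ plus a penalty of about $\lambda$ per nonzero weight. Over $s$-H\"older functions, the bounds of \cite{KW} are $n^{-\kappa s/(\kappa s+d)}(\log n)^{\nu}$, with $\nu>6$ and $\nu>5$ respectively, where $\kappa$ describes the local growth of $\cE$. That paper also asks whether the two estimators are efficient for dependent data.

\medskip
Let $\gamma=d/s$ for a H\"older class (see (\ref{gamma}) for compositions) and set
\[
\psi(x)=x^{\kappa/(\kappa+\gamma)} .
\]
Our contributions, for ReLU networks, are the following.
\begin{itemize}
\item There is a fixed process in the model (\ref{model}) on which both estimators have worst-case excess risk at least of order $\psi(\log n/n)$. This holds simultaneously over the tuning parameter, for sparse and for fully connected networks (Theorem \ref{thm_lower}).
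\item The minimax risk over all the processes in the model is of order $\psi(1/n)$ (Theorem \ref{thm_minimax}). In terms of worst-case excess risk, the relative efficiency of the MEE-based estimators therefore tends to zero.
\item The order $\psi(\log n/n)$ is attained by both estimators, and we give their exact risk for other tunings (Theorems \ref{thm_NP} and \ref{thm_SP}). For example, the exponent $\nu>6$ above can be lowered to $4$ and no further.
\end{itemize}

Earlier work on whether mixing changes the rate mostly shows that it does not. This is the case for least squares on linear models under $\beta$-mixing \cite{BCV}, for density estimation \cite{Vi,Rio}, and for least squares on classes where the $L_2$ norm controls an Orlicz norm \cite{ZTPM}. In linear regression, a factor equal to the mixing time can be unavoidable \cite{Nag}, but for fixed mixing coefficients this factor is a constant. Minimum contrast estimators can be suboptimal for independent data when the class is very large \cite{BM}. The loss found here is of another kind: it occurs for every smoothness and disappears for independent data. We are not aware of an earlier lower bound of this type, nor of an upper bound without logarithms for composition classes under strong mixing.

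\medskip
The mechanism is simple. Geometric mixing allows a region of volume $e^{-cm}$ in which observations arrive in groups of $m$, with a common input and similar errors. (That dependence can concentrate on a small region is implicit in Viennet's variance inequality \cite{Vi}.) A network that can store $K$ bits can spend them in the region that contains $K$ groups, where $m\asymp\log(n/K)$. Each bit then fits $m$ observations instead of one. This lowers the empirical entropy by about $(K/n)\log(n/K)$, and we show that any network of that size which does as well has an excess risk of this order.

\medskip
Section \ref{sec_not} contains the notations and assumptions. Section \ref{sec_lower} gives the example, the lower bound and the minimax rate, and Section \ref{sec_exact} the exact risks. Subbotin errors are treated in Section \ref{sec_ex} and the scope of the results in Section \ref{sec_disc}. All proofs are in Section \ref{sec_proofs}; they use no result of \cite{KW}.

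\section{Notations, assumptions and deep neural networks}\label{sec_not}
\subsection{Notations and assumptions}
All statements are for $n$ large enough. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, do not depend on $n$, on $h_0$ or on the process. We fix $F>0$. For $u,v\in\R$ and $\rho>0$, set
\[
\ell_v(u)=\log f(u)-\log f(u-v),\qquad \bar\ell_\rho(u)=\sup_{|v|\le\rho}|\ell_v(u)|,\qquad V(v)=\E\,\ell_v(\xi_0).
\]
Then $\cE(h)=\int V(h-h_0)\,dP_{X_0}$, and the empirical counterpart of $\cE(h)$ is
\[
\hE(h)=\widehat R_n(h)-\widehat R_n(h_0)=\frac1n\sum_{t=1}^n\ell_{(h-h_0)(X_t)}(\xi_t).
\]
\begin{itemize}
\item[\textbf{(B1)}] The law of $(X_t,\xi_t)_{t\in\Z}$ belongs to the set $\mathcal P$ of stationary ergodic laws for which the $\xi_t$ are i.i.d.\ with density $f$, $\xi_t$ is independent of $X_t$, and the strong mixing coefficients satisfy $\alpha(j)\le\bar\alpha e^{-c_0j}$ for $j\ge1$. The constants $\bar\alpha,c_0>0$ are arbitrary and fixed.
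\item[\textbf{(B2)}] The density $f$ is positive. There are $a\in(0,1]$ and a function $M$, with $\E e^{cM(\xi_0)}<\infty$ for some $c>0$, such that $|\ell_v(u)-\ell_{v'}(u)|\le M(u)|v-v'|^a$ for $|v|,|v'|\le2F$.
\item[\textbf{(B3)}] There is $\kappa>0$ such that, for $|v|\le2F$ and $\rho\le2F$,
\[
\E\,\ell_v(\xi_0)^2\ge c|v|^\kappa,\qquad \E\big[\bar\ell_\rho(\xi_0)^2e^{\bar\ell_\rho(\xi_0)}\big]\le C\rho^\kappa .
\]
\end{itemize}
Enlarging $M$, we assume that $M\ge1$ and $|\ell_v|\le M$ for $|v|\le 2F$. Condition \textbf{(B1)} is the dependence assumption of \cite{KW}. Condition \textbf{(B3)} makes $\kappa$ the best exponent in their local condition (A3); see Lemma \ref{lem_V}. The errors need not have any moment.

\begin{prop}\label{prop_sub}
\textbf{(B2)} and \textbf{(B3)} hold in the following cases.
\begin{enumerate}
\item $f(u)\propto\exp(-|u|^r/r)$ with $r>0$, $r\ne1/2$ (Subbotin density). Then $\kappa=\min(2,1+2r)$.
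\item $\log f$ is continuously differentiable with a bounded derivative, as for the Student, Cauchy and logistic densities. Then $\kappa=2$.
\end{enumerate}
\end{prop}
\noindent The exponent $1+2r$ is the classical one for a density with a cusp \cite{IH}.

\medskip\noindent\textbf{Class of composition H\"older functions.}
A function on a cube is $\beta$-H\"older with radius $A$ if its partial derivatives of order less than $\beta$ are bounded by $A$, and those of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $A$. Following \cite{SH}, let $\cG$ be the set of functions $h=g_q\circ\dots\circ g_0$ with $\|h\|_\infty\le F$. Here $d_0=d$, $g_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$ for $i<q$, $g_q:[0,1]^{d_q}\to\R$, and each component of $g_i$ depends on at most $t_i$ variables and is $\beta_i$-H\"older with radius $A$. Up to normalization this is the class used in \cite{KW}. Set
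\begin{equation}\label{gamma}
\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1),\qquad \gamma=\max_{0\le i\le q}t_i/\beta_i^* .
\end{equation}
The $s$-H\"older ball is the case $q=0$, $t_0=d$, $\beta_0=s$. The lower bounds need the usual condition from \cite{SH}:
\begin{itemize}
\item[\textbf{(B4)}] $A$ is large enough, and $t_i\le\min(d_0,\dots,d_i)$ for some $i$ that attains the maximum in (\ref{gamma}).
\end{itemize}
The worst-case risk of an estimator $\widehat h$ is
\[
\cR_n(\widehat h)=\sup_{P\in\mathcal P}\ \sup_{h_0\in\cG}\ \E\,\cE(\widehat h).
\]

\subsection{Deep neural networks}
The activation is $\sigma(x)=\max(x,0)$. Let $\cH_n$ be the set of networks $h$ with at most $L_n$ hidden layers, width at most $N_n$, parameters $\theta_j(h)\in[-B_n,B_n]$, and $|h|\le F$ on $[0,1]^d$. Biases are counted among the weights. Let $\cH_n(S)$ be the subset with at most $S$ nonzero weights. The penalty is $J(h)=\sum_j\pi(|\theta_j(h)|)$, where $\pi$ is non-decreasing, $\pi(0)=0$, and $\pi(x)=\lambda$ for $x>\tau_n$.
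\begin{itemize}
\item[\textbf{(B5)}] $L_n\to\infty$, $L_n=n^{o(1)}$, $d\le N_n\le n^{C}$, $1\le B_n\le n^{C}$, and $\tau_n\le(n(N_n+1)B_n)^{-L_n-1}$.
\end{itemize}
This includes the choices in \cite{KW}, where $L_n\asymp\log n$. We assume \textbf{(B1)}--\textbf{(B5)} throughout. A network in $\cH_n$ has at most $4L_nN_n^2$ weights, so $S=4L_nN_n^2$ gives the fully connected class. We write
\[
\chi_n=L_n\log n,\qquad S(h)=\#\{j:|\theta_j(h)|>\tau_n\}.
\]
Up to constants, $\chi_n$ is the number of bits that one weight can store.

The NPDNN estimator $\widehat h^{NP}_S$ minimizes $\widehat R_n$ over $\cH_n(S)$, and the SPDNN estimator $\widehat h^{SP}_\lambda$ minimizes $\widehat R_n+J$ over $\cH_n$. We allow an optimization error of $1/n$, and the results hold for every measurable choice. The next notion covers both estimators.

\begin{Def}
A network $h\in\cH_n$ is an $S$-minimizer if $S(h)\le S$ and $\widehat R_n(h)\le\widehat R_n(h')+1/n$ for all $h'\in\cH_n(S)$.
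\end{Def}
\noindent Clearly $\widehat h^{NP}_S$ is an $S$-minimizer. Also, $\widehat h^{SP}_\lambda$ is an $S$-minimizer for $S=S(\widehat h^{SP}_\lambda)$, because $J(h')\le\lambda S\le J(\widehat h^{SP}_\lambda)$ for every $h'\in\cH_n(S)$.

\section{Excess risk lower bound for the MEE-based estimators}\label{sec_lower}
We first describe the process. Since $\E e^{-\ell_F(\xi_0)}=1$ and $\ell_F(\xi_0)$ is not almost surely zero, $\ell_F(\xi_0)$ is negative with positive probability. Hence there are $b>0$, an integer $k_0\ge2$, and a partition $G_1,\dots,G_{k_0}$ of $\R$ with $P(\xi_0\in G_i)=1/k_0$ for all $i$, such that
\begin{equation}\label{G1}
\ell_F\le-b\quad\text{and}\quad M\le1/b\qquad\text{on }G_1 .
\end{equation}
Fix $p>0$ with $2p\le(1\wedge\bar\alpha)e^{-c_0}$, and set $p_m=(1-p)(p/k_0)^{m-1}$ for $m\ge1$. Cut $[0,1]^d$ along the first coordinate into slabs $\cX_0,\cX_1,\dots$, where $\cX_m$ has volume $m(1-p)p_m$ for $m\ge1$. These volumes sum to less than one, and $\cX_0$ takes the rest.

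\medskip\noindent\textbf{The process $P^\circ$.}
Draw the i.i.d.\ errors $(\xi_t)$. Independently, cut $\Z$ into blocks by starting a new block at each time with probability $1-p$. Call a block \emph{pure} if all its errors lie in the same set $G_i$. All the times in a block share one input. This input is uniform on $\cX_m$ if the block is pure and has length $m$, and uniform on $\cX_0$ if the block is not pure. The inputs of different blocks are drawn independently.

\begin{prop}\label{prop_process}
$P^\circ$ belongs to $\mathcal P$. Under $P^\circ$, $X_0$ is uniform on $[0,1]^d$ and each $\xi_t$ is independent of the whole sequence $(X_i)_{i\in\Z}$.
\end{prop}
\noindent The process does not depend on $n$, on the class $\cG$ or on the network architecture. The following theorem is our main result.

\begin{thm}\label{thm_lower}
There are $c,C>0$ and functions $h_0=h_{0,n}\in\cG$ such that, under $P^\circ$ and with probability tending to one, every $S$-minimizer $h$ with $0\le S\le cn/L_n$ satisfies
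\[
\cE(h)\ge c\Big(\frac{\log n}{n}\Big)^{\frac{\kappa}{\kappa+\gamma}} .
\]
With probability tending to one, this bound holds simultaneously for all the estimators $\widehat h^{NP}_S$ with $S\le cn/L_n$ and all the estimators $\widehat h^{SP}_\lambda$ with $\lambda\ge CL_n/n$.
\end{thm}
\noindent Since the bound is simultaneous, it applies when $S$ or $\lambda$ is selected in these ranges by cross-validation, or even by an oracle that knows $h_0$. The next theorem shows that other estimators do better.

\begin{thm}\label{thm_minimax}
With the infimum taken over all estimators,
\[
\inf_{\widehat h}\cR_n(\widehat h)\asymp n^{-\frac{\kappa}{\kappa+\gamma}} .
\]
\end{thm}
\noindent No condition is put on the law of $X_0$. The upper bound holds for any class bounded by $F$ whose sup-norm metric entropy at radius $\rho$ is $O(\rho^{-\gamma})$.

\section{Exact excess risk of the MEE-based NPDNN and SPDNN}\label{sec_exact}
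The two theorems below give matching upper and lower bounds for each value of the tuning parameter. In both, $\delta>0$ is arbitrary and fixed.

\begin{thm}\label{thm_NP}
Uniformly for $n^\delta\le S\le\min(n^{1-\delta},4L_nN_n^2)$,
\[
\cR_n(\widehat h^{NP}_S)\asymp(S\chi_n)^{-\kappa/\gamma}+\frac{S\chi_n\log n}{n}.
\]
\end{thm}

\begin{thm}\label{thm_SP}
There is $C_*\geq 1$, not depending on $\cG$, such that for $\lambda\ge C_*\chi_n\log n/n$, all $P\in\mathcal P$ and all $h_0$ bounded by $F$,
\begin{equation}\label{oracle}
\E\big[\cE(\widehat h^{SP}_\lambda)+J(\widehat h^{SP}_\lambda)\big]\lesssim\inf_{h\in\cH_n}\big[\cE(h)+J(h)\big]+\frac{\log n}{n}.
\end{equation}
If moreover $\lambda\le n^{-\delta}$ and $L_nN_n^2\ge n^{\gamma/(\kappa+\gamma)}$, then $\cR_n(\widehat h^{SP}_\lambda)\asymp\psi(\lambda/\chi_n)$.
\end{thm}

\noindent Taking $S\chi_n\asymp(n/\log n)^{\gamma/(\kappa+\gamma)}$ and $\lambda=C_*\chi_n\log n/n$, and comparing with Theorems \ref{thm_lower} and \ref{thm_minimax}, we get the exact loss.

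\begin{Corol}\label{cor}
If $L_nN_n^2\ge n^{\gamma/(\kappa+\gamma)}$ then, with $c,C$ as in Theorem \ref{thm_lower},
\[
\inf_{S\le cn/L_n}\cR_n(\widehat h^{NP}_S)\ \asymp\ \inf_{\lambda\ge CL_n/n}\cR_n(\widehat h^{SP}_\lambda)\ \asymp\ (\log n)^{\frac{\kappa}{\kappa+\gamma}}\ \inf_{\widehat h}\cR_n(\widehat h).
\]
\end{Corol}
\noindent When $N_n\ge\sqrt n$, the SPDNN estimator reaches this order without knowledge of $\cG$.

\section{Examples}\label{sec_ex}
Take $L_n\asymp\log n$, Gaussian errors and the $s$-H\"older ball. Then $\cE(h)$ is half the squared $L_2(P_{X_0})$ error. Each worst-case risk in the table has the form $n^{-2s/(2s+d)}(\log n)^\nu$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Estimator & Upper bound in \cite{KW} & Exact value of $\nu$\\ \hline
NPDNN, $S\asymp n^{d/(2s+d)}\log n$ & $\nu>6$ & $4$\\
SPDNN, $\lambda\asymp(\log n)^{\nu_3}/n$, $\nu_3>5$ & $\nu>5$ & $(\nu_3-2)\,2s/(2s+d)$\\
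NPDNN or SPDNN, best tuning & -- & $2s/(2s+d)$\\
Best estimator & -- & $0$\\ \hline
\end{tabular}
\end{center}
The best order for the SPDNN estimator is reached at $\lambda=C(\log n)^3/n$.

\medskip
For Subbotin errors with $r<2$, $r\neq1/2$, the power of $n$ can also be improved. The bounds of \cite{KW} are applied there with $r$ in place of $\kappa$, which gives $n^{-r/(r+\gamma)}$ for H\"older classes and $n^{-r/(2+\gamma)}$ for compositions, up to logarithms. By Proposition \ref{prop_sub} and Theorem \ref{thm_minimax}, the minimax rate is
\[
n^{-\frac{2}{2+\gamma}}\quad\text{if }r>\tfrac12,\qquad\qquad n^{-\frac{1+2r}{1+2r+\gamma}}\quad\text{if }r<\tfrac12,
\]
which is polynomially faster. With the sparsity $S\asymp n^{d/(rs+d)}\log n$ prescribed in \cite{KW}, Theorem \ref{thm_NP} shows that the NPDNN estimator has worst-case risk of exact order $n^{-rs/(rs+d)}(\log n)^4$. The improvement thus requires a smaller network.

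\section{Discussion}\label{sec_disc}
The loss comes from dependence. For i.i.d.\ data, Lemma \ref{lem_laplace} holds trivially with $1/2$ in place of $c/\log n$. The factor $\log n$ then disappears from the upper bound in Theorem \ref{thm_NP}, and the best NPDNN estimator is minimax.

The loss also comes from the network class, which can use all its capacity on perturbations of constant height in a small region. The class $\cG$ has few perturbations of large height, and the estimator in Theorem \ref{thm_minimax} exploits this by testing each height separately. That estimator uses $\cG$ and the mixing constants, and is not meant for computation.

The results have some limits. The condition $S\le cn/L_n$ excludes very large networks, which can put a narrow spike at every input; minimizing $\widehat R_n$ then says little about the excess risk. Under $P^\circ$, the input $X_t$ depends on the joint values of neighbouring errors. The model (\ref{model}) allows this, but an autoregression does not, and we do not know whether a logarithm is lost when $\xi_t$ is independent of $X_t$ and the past jointly. Finally, we treat only the ReLU activation, and \textbf{(B3)} fails by a logarithm for the Subbotin density with $r=1/2$.

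\section{Proofs of the main results}\label{sec_proofs}
We drop the index $n$ from $L_n,N_n,B_n,\chi_n$, and set $\bar M=n^{-1}\sum_{t=1}^nM(\xi_t)$. We use the following known facts.
\begin{itemize}
\item If $U$ is a function of the process up to time $t$, and $U'$ a function of the process from time $t+j$ on, then \cite[Section 1.2.2]{Dou}
\begin{equation}\label{davydov}
|\cov(U,U')|\le4\alpha(j)\|U\|_\infty\|U'\|_\infty,\qquad |\cov(U,U')|\le8\alpha(j)^{1/2}\|U\|_4\|U'\|_4 .
\end{equation}
\item Let $U_t=u(X_t,\xi_t)$ be bounded, and $v^2=\var (U_0)+2\sum_{j\ge1}|\cov(U_0,U_j)|$. By \cite[Theorem 2]{MPR}, for $H\ge1$ and with probability at least $1-2e^{-H}$,
\begin{equation}\label{mpr}
\Big|\sum_{t=1}^n(U_t-\E U_t)\Big|\le C\Big(\sqrt{nv^2H}+\|U_0\|_\infty H\log^2n\Big).
\end{equation}
\item A $\beta$-H\"older ball on $[0,1]^{k}$ has sup-norm metric entropy $O(\rho^{-k/\beta})$ at radius $\rho$ \cite{KT}.
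\end{itemize}
We also need the usual propagation of errors through a composition \cite{SH}. Let $\tilde g_i$ be maps between the same sets as the $g_i$, and suppose that $\tilde g_i$ and $g_i$ differ by at most $CH^{-\beta_i/t_i}$ at the point $\tilde g_{i-1}\circ\dots\circ\tilde g_0(x)$, where $H\geq1$. Since $g_l$ is H\"older continuous with exponent $\beta_l\wedge1$,
\begin{equation}\label{propag}
|\tilde g_q\circ\dots\circ\tilde g_0(x)-g_q\circ\dots\circ g_0(x)|\lesssim\sum_iH^{-\beta_i^*/t_i}\lesssim H^{-1/\gamma}.
\end{equation}
In particular, $\cG$ has sup-norm metric entropy $O(\rho^{-\gamma})$.

\subsection{Probabilistic lemmas}
\begin{lem}\label{lem_V}
For $|v|\le2F$, we have $V(v)\asymp|v|^\kappa$ and $\E e^{-\ell_v(\xi_0)/2}\le1-cV(v)$. In particular, $\cE(h)\asymp\int|h-h_0|^\kappa dP_{X_0}$ when $h$ and $h_0$ are bounded by $F$.
\end{lem}
\begin{proof}
Write $\ell=\ell_v(\xi_0)$. Since $\E e^{-\ell}=1$, we have $V(v)=\E[e^{-\ell}-1+\ell]\le\E[\ell^2e^{|\ell|}]\le C|v|^\kappa$. By \textbf{(B3)}, $\E[\ell^2\ind_{|\ell|>y}]\le Ce^{-y}|v|^\kappa$, so $\E[\ell^2\ind_{|\ell|\le y}]\ge c|v|^\kappa$ for a large constant $y$. Hence
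$V(v)\ge2(1-\E e^{-\ell/2})=\E(1-e^{-\ell/2})^2\ge c|v|^\kappa$.
\end{proof}

\begin{lem}\label{lem_cov}
Let $U_t=u(X_t,\xi_t)$ satisfy $|U_t|\le\Phi(\xi_t)$, with $\E\Phi(\xi_0)^2\le w^2$. Then $|\cov(U_0,U_j)|\le8w^2\alpha(j)^{1/3}$ for $j\ge1$.
\end{lem}
\begin{proof}
For $y>0$, let $U_t'=U_t\ind_{\Phi(\xi_t)\le yw}$ and $U''_t=U_t-U'_t$. By (\ref{davydov}), $|\cov(U'_0,U'_j)|\le4\alpha(j)y^2w^2$. Since $\xi_0$ and $\xi_j$ are independent, both $|\cov(U_0'',U_j)|$ and $|\cov(U'_0,U''_j)|$ are at most $2\,\E[\Phi\ind_{\Phi>yw}]\,\E\Phi\le2w^2/y$. Let $y\to\alpha(j)^{-1/3}$.
\end{proof}

The inequality (\ref{mpr}) loses two logarithms, and our upper bounds for networks can afford only one. The next proof uses the Cantor-type sets of \cite{MPR}, and averages over their translates in the manner of the fractional covers of \cite{Jan}.

\begin{lem}\label{lem_laplace}
Let $U_t=u(X_t,\xi_t)$ satisfy $\E e^{U_0/2}\le1$ and $U_t\le CM(\xi_t)$. Then, for some $c>0$ not depending on $u$,
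\[
\E\exp\Big(\frac c{\log n}\sum_{t=1}^nU_t\Big)\le2 .
\]
\end{lem}
\begin{proof}
Let $k=\lceil C'\log n\rceil$ and $\vartheta=\zeta/k$, with $C'$ large and $\zeta\le1/2$ small. For finite $I\subset\Z$, set $Z(I)=\exp(\vartheta\sum_{t\in I\cap[1,n]}U_t)$. If $|I|\le k$, Jensen's inequality gives $\E Z(I)\le\E\exp(\vartheta|I\cap[1,n]|U_0)\le1$. For any $I$, the independence of the errors gives $\|Z(I)\|_4\le e^{C\vartheta|I|}$.

Let $I_0=\{1,\dots,k\}$ and $I_{j+1}=I_j\cup(I_j+l_j+k+2^j)$, where $l_j=\max I_j$. Then $|I_j|=2^jk$ and $l_{j+1}=2l_j+k+2^j$, so $l_j\le2^j(2k+j/2)$. Put $z_j=\sup_{x\in\Z}\E Z(I_j+x)$. By (\ref{davydov}),
\[
z_{j+1}\le z_j^2+8\bar\alpha^{1/2}\exp\big(-c_0(k+2^j)/2+2C\zeta2^j\big)\le z_j^2+n^{-2},
\]
for suitable $C'$ and $\zeta$. As $z_0\le1$, induction gives $z_j\le(1+n^{-2})^{2^j-1}$.

Take $j=\lceil\log_2n\rceil$. Then $z_j\le2$ and $l_j+n\le4|I_j|$. Consider the $4|I_j|$ translates $I_j+x$ with $n-4|I_j|<x\le n$. Each $t\in[1,n]$ lies in exactly $|I_j|$ of them. Thus $\frac\vartheta4\sum_{t=1}^nU_t$ is the average of the $\log Z(I_j+x)$, and Jensen's inequality concludes the proof.
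\end{proof}

\subsection{Lemmas on networks}
\begin{lem}\label{lem_net}
There are $C_1>0$ and finite sets $\cN_S$, $S=0,1,\dots$, of functions bounded by $F$, such that
\begin{equation}\label{kraft}
\log|\cN_S|\le C_1S\chi,\qquad\sum_{S\ge0}|\cN_S|e^{-C_1S\chi}\le2,
\end{equation}
and every $h\in\cH_n$ with $S(h)\le S$ is within $(L+1)n^{-L-1}$ of some $\bar h\in\cN_S$ in sup-norm.
\end{lem}
\begin{proof}
This is the standard argument of \cite{SH,OK}. Changing each weight by at most $y$ changes the network by at most $(L+1)((N+1)B)^{L+1}y$; see \cite[Lemma 2.2]{OB}. Take $y=(n(N+1)B)^{-L-1}$. Set to zero the weights of modulus at most $\tau_n$, round the others towards zero to multiples of $y$, and clip the output to $[-F,F]$. For $S=0$ this gives only the zero function. For $S\ge1$, the depth, positions and values can be chosen in at most $e^{CS\chi}$ ways. Take $C_1=C+1$.
\end{proof}
\noindent Since $L\to\infty$, \textbf{(B2)} shows that for every fixed $C$,
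\begin{equation}\label{round}
|\cE(h)-\cE(\bar h)|\le n^{-C},\qquad|\hE(h)-\hE(\bar h)|\le n^{-C}\bar M .
\end{equation}

\begin{lem}\label{lem_hard}
Let $X_0$ be uniform, and let $\epsilon=\epsilon_n\to0$ with $\epsilon\ge n^{-O(1)}$.
\begin{enumerate}
\item There is $\cG_\epsilon\subset\cG$ with $\log|\cG_\epsilon|\ge c\epsilon^{-\gamma}$, whose elements are bounded by $\epsilon$ and satisfy $\int|g-g'|^\kappa dx\ge c\epsilon^\kappa$ when $g\ne g'$.
\item For a constant $c_1>0$ and some $h_0\in\cG_\epsilon$, every $h\in\cH_n$ with $S(h)\chi\le c_1\epsilon^{-\gamma}$ has $\cE(h)\ge c_1\epsilon^\kappa$.
\end{enumerate}
\end{lem}
\begin{proof}
\textbf{1.} We use the construction of \cite[Theorem 3]{SH}. Take $i$ as in \textbf{(B4)}, $m=\lceil\epsilon^{-1/\beta_i^*}\rceil$, and a nonzero smooth $\phi$ with values in $[0,1]$ and support in $(0,1)^{t_i}$. For binary $w=(w_j)$, indexed by $j\in\{0,\dots,m-1\}^{t_i}$, consider the function
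\[
\Big(\sum_jw_jm^{-\beta_i}\phi(mx-j)\Big)^{\beta_i^*/\beta_i}
\]
of the first $t_i$ coordinates. It lies in $\cG$: the layers before $i$ copy these coordinates, and each layer $l>i$ applies $y\mapsto y^{\beta_l\wedge1}$. The bumps have disjoint supports and height of order $\epsilon$. The Varshamov--Gilbert bound \cite{Tsy} provides $2^{m^{t_i}/8}$ vectors $w$ that differ pairwise in at least $m^{t_i}/8$ places.

\textbf{2.} Let $S=\lfloor c_1\epsilon^{-\gamma}/\chi\rfloor$, with $c_1$ so small that $|\cN_S|<|\cG_\epsilon|$. Since $|x+y|^\kappa\le2^\kappa(|x|^\kappa+|y|^\kappa)$, for small $c'$ each $\bar h\in\cN_S$ satisfies $\int|\bar h-g|^\kappa<c'\epsilon^\kappa$ for at most one $g\in\cG_\epsilon$. Take for $h_0$ an element that is left over, apply Lemma \ref{lem_V} and (\ref{round}), and decrease $c_1$ if necessary.
\end{proof}

We now construct networks. Fix $\delta\in(0,1)$, and set $\eta=\delta/5$ and $k=\lfloor n^\eta\rfloor$. Call $S$ \emph{admissible} if $n^\delta\le S\le\min(n,4LN^2)$. Then $n^{\eta+o(1)}$ is negligible compared with both $S$ and $N$. All the networks below have a bounded number of inputs and outputs.

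\medskip\noindent\emph{Rescaling.} A network of depth $D$ with weights bounded by $n^C$ can be rewritten with weights in $[-1,1]$. Divide the $l$-th matrix by $n^C$ and the $l$-th bias vector by $n^{Cl}$; this divides the output by $n^{C(D+1)}$. Copying a nonnegative number into $k$ units and summing multiplies it by $k$ in two layers. Applying this repeatedly to the positive and negative parts of the outputs restores the scale, with $O(D)$ more layers of width $O(k)$ and $O(kD)$ more weights. The last original layer is doubled.

\medskip\noindent\emph{Light networks.} Call a network \emph{light} if it has bounded depth and at most $n^{\eta+o(1)}$ nonzero weights, each bounded by $n^{O(1)}$. By rescaling, its weights can be taken in $[-1,1]$. The following operations are light.
\begin{itemize}
\item[(a)] Reading a table with $n^{\eta+o(1)}$ entries of size $n^{O(1)}$. Use linear interpolation.
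\item[(b)] Computing $\lfloor y\rfloor$ for those $y\in[0,n^C]$ whose fractional part is at most $1-n^{-C}$. If $y<k^{j+1}$, then
$\lfloor y/k^j\rfloor=\sum_{i=1}^{k-1}\min\{1,\sigma(n^C(y-ik^j)+1)\}$.
Subtract $k^j\lfloor y/k^j\rfloor$ from $y$ and repeat a bounded number of times.
\item[(c)] Euclidean division by a given integer, and multiplication, for integers in $[0,n^C]$. Division follows from (b). To multiply, expand in base $k$ and use $2xy=(x+y)^2-x^2-y^2$ on the digits, with a table of squares.
\end{itemize}
Call a network \emph{$\omega$-small} if it has depth at most $\omega L$, width at most $\omega N$, and at most $\omega S$ nonzero weights, all in $[-1,1]$. A bounded number of light and $\omega$-small networks can be joined in series or in parallel, values being passed on as $\sigma(y)-\sigma(-y)$. If $\omega$ is small enough and the output is clipped to $[-F,F]$, the result lies in $\cH_n(S)$.

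The next two lemmas rest on the bit extraction technique of \cite{BMM,BHLM}. For its use in approximation, see \cite{Yar,SYZ,Nagler}. We give proofs because we need simultaneous control of the sparsity, the width and the size of the weights.

\begin{lem}\label{lem_memory}
For every $\omega>0$ there is $c>0$ with the following property. If $S$ is admissible, $2\le Q\le k$ and $K\log Q\le cS\chi$, then every map $\{0,\dots,K-1\}\to\{0,\dots,Q-1\}$ is computed by an $\omega$-small network.
\end{lem}
\begin{proof}
Let $g=\lfloor\log k/\log Q\rfloor$ and $D=\lfloor c'L\rfloor$. Pack each $g$ consecutive values of the map into one digit in $\{0,\dots,k-1\}$. Pack each $D$ consecutive digits $e_1,\dots,e_D$ into one number $z=\sum_l2e_l(2k)^{-l}\in[0,1)$. Arrange these numbers in $D$ square tables $(z_{lij})_{i,j\le R}$, $l\le D$, where $R=\lceil(K/(gD^2))^{1/2}\rceil$. By (c), a light network converts the argument into the address $(l_0,i_0,j_0)$ of its number, the position $l_1$ of its digit, and its position within that digit.

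The first $D$ stages fetch the number. Stage $l$ computes the indicators $\ind_{i=i_0}=\sigma(1-|i-i_0|)$ and $\ind_{j=j_0}$, and then
\[
\sum_j\sigma\Big(\sum_iz_{lij}\ind_{i=i_0}+\ind_{j=j_0}-1\Big)=z_{li_0j_0}.
\]
It adds $\sigma(z_{li_0j_0}-|l-l_0|)$ to a running sum, whose final value is $z=z_{l_0i_0j_0}$. Each stage has bounded depth, width $O(R)$ and $O(R^2)$ weights.

The next $D$ stages fetch the digit. Since $y=2kz\in[2e_1,2e_1+1)$, we have
\[
e_1=\sum_{i=1}^{k-1}\big[\sigma(y-2i+1)-\sigma(y-2i)\big],
\]
and $y-2e_1$ encodes the remaining digits. Stage $l$ obtains $e_l$ in this way, with bounded depth and $O(k)$ weights. It adds $\sigma(e_l-k|l-l_1|)$ to a running sum, whose final value is $e_{l_1}$. A table with $kg$ entries then returns the required value.

After rescaling, the depth is $O(D)$, which is at most $\omega L$ for small $c'$. The width is $O(R)+n^{\eta+o(1)}$, and there are $O(DR^2)+n^{\eta+o(1)}$ nonzero weights. Since $K/g\lesssim cSL$, we get $DR^2\lesssim cS+L$ and $R^2\lesssim cN^2+1$, with implied constants that do not depend on $c$. Take $c$ small.
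\end{proof}

\begin{lem}\label{lem_approx}
If $S$ is admissible then, for every $h_0\in\cG$ and every law of $X_0$, some $h\in\cH_n(S)$ has $\cE(h)\lesssim(S\chi)^{-\kappa/\gamma}+1/n$.
\end{lem}
\begin{proof}
Let $H=c''S\chi$, with $c''$ small. Let $g$ be $\beta$-H\"older with radius $A$ on $[0,1]^{d'}$, let $\mu$ be a probability on this cube, and set $\epsilon=H^{-\beta/d'}$. We approximate $g$ within $O(\epsilon)$, outside a set of $\mu$-measure $O(n^{-2})$, using a bounded number of light and $\omega$-small networks.

Let $m=\lceil(H/(\zeta\log n))^{1/d'}\rceil$, with $\zeta$ small. For $j\in\{0,\dots,m-1\}^{d'}$ and $y\in[0,1]^{d'}$, Taylor's formula gives
\[
g\big((j+y)/m\big)=T_j(y)+m^{-\beta}\phi_j(y),
\]
where $T_j$ is a polynomial of degree less than $\beta$ with bounded coefficients, and $\phi_j$ lies in a fixed $\beta$-H\"older ball. It suffices to know $\phi_j$ within $O(\epsilon')$, where $\epsilon'=(\zeta\log n)^{-\beta/d'}$. The ball has an $\epsilon'$-net of size $e^{C\zeta\log n}\le k$. Each element of the net is within $O(\epsilon')$ of a step function on a grid of mesh $1/m'$, with $m'=(\log n)^{O(1)}$. All these step functions fit in one light table.

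Round the coefficients of $T_j$ to multiples of $\epsilon$. The cube $j$ is now described by a bounded number of symbols in $\{0,\dots,k-1\}$: the digits of the coefficients and the index of the net element. Since $m^{d'}\log k\lesssim H$, Lemma \ref{lem_memory} computes each symbol from $j$, provided $c''$ is small.

Take a multiple $G=n^{O(1)}$ of $mm'$ with $G^{-(\beta\wedge1)}\le\epsilon$. Replace each input coordinate $x_l$ by $\min(\lfloor Gx_l+u\rfloor,G-1)/G$, where $u\in[0,1)$. This changes $g$ by $O(\epsilon)$. By averaging over $u$, we can choose it so that all the $Gx_l+u$ have fractional part at most $1-n^{-2}$, outside a set of $\mu$-measure at most $d'n^{-2}$. Off that set, (b) and (c) compute $j$, $y$, the grid cell of $y$ and the rounded polynomial exactly. This gives the approximation of $g$.

Apply this to the components of $g_0,\dots,g_q$ in turn. Clip the outputs to $[0,1]$, or to $[-F,F]$ in the last layer, and take for $\mu$ the law of the relevant outputs of the layers already built. By (\ref{propag}), the result is within $O(H^{-1/\gamma})$ of $h_0$ outside a set of $P_{X_0}$-measure $O(n^{-2})$. Conclude with Lemma \ref{lem_V}.
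\end{proof}

\subsection{Proof of Proposition \ref{prop_sub}}
\textbf{1.} Here $\ell_v(u)=(|u-v|^r-|u|^r)/r$. We have $|\ell_v(u)|\ge c|v|$ for $u\in[3F,4F]$, and $|\ell_v(u)|\ge c|v|^r$ for $|u|\le|v|/4$. This gives the lower bound in \textbf{(B3)}.

If $r\ge1$, \textbf{(B2)} holds with $a=1$ and $M(u)=(|u|+2F)^{r-1}$. Since $M(\xi_0)$ has all exponential moments and $\bar\ell_\rho\le\rho M$, the upper bound holds with $\kappa=2$. If $r<1$, \textbf{(B2)} holds with $a=r$ and $M=1/r$. Moreover, $\bar\ell_\rho\le\rho^r/r$ everywhere and $\bar\ell_\rho(u)\le\rho(|u|/2)^{r-1}$ for $|u|\ge2\rho$. Thus, for $r\neq 1/2$,
\[
\E\big[\bar\ell_\rho^2e^{\bar\ell_\rho}\big]\lesssim\rho^{1+2r}+\rho^2\int_{2\rho}^\infty u^{2r-2}f(u)\,du\lesssim\rho^{\min(2,1+2r)} .
\]
\textbf{2.} Take $a=1$ and $M$ constant; the upper bound follows. The function $v\mapsto v^{-2}\E\ell_v(\xi_0)^2$ is continuous and positive for $v\ne0$, because a density cannot be periodic. It tends to $\E[(\log f)'(\xi_0)^2]>0$ as $v\to0$. \qed

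\subsection{Proof of Proposition \ref{prop_process}}
The process is a shift-equivariant function of an i.i.d.\ sequence $(\Delta_t,\xi_t,U_t)$. Here $\Delta_t=1$ marks the start of a block, and $U_t$ is a uniform variable used to draw the input of a block that starts at $t$. So the process is stationary and ergodic.

Condition on all the $\Delta_i$ and $U_i$, on the errors outside the block of $t$, and on $\xi_t$. If that block has length $m$, it is pure with probability $k_0^{1-m}$, whatever the value of $\xi_t$. Hence $\xi_t$ is independent of $(X_i)_{i\in\Z}$. The block of $0$ has length $m$ with probability $m(1-p)^2p^{m-1}$. Therefore $P(X_0\in\cX_m)=m(1-p)p_m$ for $m\geq1$, and $X_0$ is uniform.

For the mixing rate, take an independent copy $(\Delta'_t,\xi'_t,U'_t)$, and let $T=\min\{t\ge1:\Delta_t=\Delta'_t=1\}$. Exchanging the two sequences from time $T$ on preserves their joint law, so it yields two independent processes with law $P^\circ$. One agrees with the original process before $T$, and the other agrees with it from $T$ on. Hence $\alpha(j)\le P(T>j)\le(2p)^j\le\bar\alpha e^{-c_0j}$. \qed

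\subsection{Proof of Theorem \ref{thm_lower}}
For $x>0$, set $\Lambda(x)=\log(e/(x\wedge1))$ and $\Psi(x)=(x\wedge1)\Lambda(x)$. The function $\Psi$ is non-decreasing. The core of the proof is the following statement.

\begin{prop}\label{prop_core}
Fix $\delta\in(0,1)$. There are $c,C>0$ such that the following holds whenever $\|h_0\|_\infty\to0$. Under $P^\circ$, with probability tending to one, for every admissible $S\le n/L$ and every $S$-minimizer $h$,
\[
\hE(0)+Ce^{Cx}\cE(h)\ge c\Psi(x),\qquad\text{where }x=S\chi/n .
\]
\end{prop}
\begin{proof}
Note that $x\le\log n$ and $n\Psi(x)\ge n^\delta$. Let $\cB_0$ be the block that contains time $0$, and let $\cB_1,\cB_2,\dots$ be the following blocks. The latter are i.i.d., together with their errors and inputs. Only $\cB_0,\dots,\cB_n$ can meet $[1,n]$. The mean block length is $1/(1-p)\le2$, so with probability tending to one, all the $\cB_j$ with $1\le j\le n/3$ lie in $[1,n]$.

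\medskip\noindent\textbf{Step 1: A network with small empirical entropy.}
Consider the $O(\log n)$ values of $m\ge1$ for which $K_m=\lfloor np_m\rfloor\ge n^{\delta/2}$. Cut $\cX_m$ along the first coordinate into $K_m$ equal cells. A block $\cB_j$, $j\geq1$, is pure of length $m$ with probability $p_m$. So its input falls in a given cell with probability $p_m/K_m\in[1/n,2/n]$.

Call a cell \emph{good} if it contains the input of exactly one of $\cB_1,\dots,\cB_n$, this block has index at most $n/3$, and its errors lie in $G_1$. A cell is good with probability at least
\[
\lfloor n/3\rfloor\,\frac1{nk_0}\,(1-2/n)^{n-1}\ge c .
\]
Resampling one block changes the number of good cells by at most $2$, and changes it with probability at most $2p_m$. By the Efron--Stein inequality, this number has variance at most $4np_m\le8K_m$. Chebyshev's inequality and a union bound show that, with probability tending to one, each of these slabs has at least $cK_m$ good cells that do not contain the input of $\cB_0$. Call these cells \emph{selected}. A selected cell contains exactly $m$ observations, all with errors in $G_1$.

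Given $S$, let $m$ be the least integer $m\ge1$ with $p_m\le c'x$, where $c'\le1/2$ is a small constant. Then
\[
K_m\le c'S\chi,\qquad K_m\gtrsim n(x\wedge1),\qquad m\gtrsim\Lambda(x).
\]
Let $y$ be the affine function of the first coordinate that maps $\cX_m$ onto $[1,K_m+1]$, clipped to $[0,K_m+1]$. Then $\lfloor y\rfloor$ is the number of the cell inside the slab, and is $0$ or $K_m+1$ outside it. By (b), a light network computes $\lfloor y\rfloor$ outside a set of volume at most $2n^{-3}$. With probability tending to one, no observed input lies in any of these exceptional sets. By Lemma \ref{lem_memory} with $Q=2$, if $c'$ is small there is $h'\in\cH_n(S)$ that equals $F$ at the observed inputs in selected cells, and $0$ at all the other observed inputs.

By (\ref{G1}) and \textbf{(B2)}, an observation in a selected cell satisfies
\[
\ell_{F-h_0(X_t)}(\xi_t)-\ell_{-h_0(X_t)}(\xi_t)\le-b+2b^{-1}\|h_0\|_\infty^a\le-b/2 .
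\]
Hence $n\hE(h')\le n\hE(0)-cmK_m$. It follows that, for some $c_2>0$, every $S$-minimizer $h$ satisfies
\begin{equation}\label{step1}
\hE(h)\le\hE(h')+1/n\le\hE(0)-c_2\Psi(x).
\end{equation}

\noindent\textbf{Step 2: Small empirical entropy forces a large excess risk.}
Let $W_j=\sum_{t\in\cB_j}M(\xi_t)$. The block lengths have geometric tails and are independent of the errors, so the $W_j$ have an exponential moment. Hence $\E[W_1\ind_{W_1>w}]\le Ce^{-cw}$. Apply the law of large numbers to $e^{2cW_j}$, with $c$ small, and a union bound to the maximum. With probability tending to one,
\begin{equation}\label{tails}
\frac1n\sum_{j=1}^nW_j\ind_{W_j>w}\le Ce^{-cw}\ \text{ for all }w>0,\qquad\max_{0\le j\le n}W_j\le C\log n,\qquad\bar M\le C .
\end{equation}
For $\bar h\in\cN_S$, set $\Gamma_j=-\sum_{t\in\cB_j}\ell_{(\bar h-h_0)(X_t)}(\xi_t)$ and $\Gamma'_j=\Gamma_j\ind_{W_j\le w}$. Note that $|\Gamma_j|\le W_j$ and $|\cB_j|\le W_j$. For integrable $u$, the renewal-reward identity gives
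\[
\E\sum_{t\in\cB_1}u(X_t,\xi_t)=(1-p)^{-1}\E\,u(X_0,\xi_0).
\]
In particular $\E\Gamma_1\le0$, and so $\E\Gamma'_1\le Ce^{-cw}$. By the Cauchy--Schwarz inequality, \textbf{(B3)} and Lemma \ref{lem_V},
\[
\E(\Gamma'_1)^2\le w\,\E\sum_{t\in\cB_1}\ell_{(\bar h-h_0)(X_t)}(\xi_t)^2\le Cw\,\cE(\bar h).
\]
Since $e^y\le1+y+y^2e^{|y|}$, for every $\vartheta>0$,
\[
\log\E e^{\vartheta\Gamma'_1}\le C\vartheta e^{-cw}+C\vartheta^2we^{\vartheta w}\cE(\bar h).
\]
We choose $w=C_2\Lambda(x)$ and $\vartheta=C_2x/\Psi(x)$, with $C_2$ large. Then $\vartheta w=C_2^2(x\vee1)$. By Markov's inequality and (\ref{kraft}), with probability at least $1-2/n$, for all the $S$ considered, all $\bar h\in\cN_S$ and all $i\le n$,
\begin{equation}\label{chernoff}
\frac1n\sum_{j=1}^i\Gamma'_j\le Ce^{-cw}+C\vartheta we^{\vartheta w}\cE(\bar h)+\frac{C_1S\chi+2\log n}{n\vartheta}.
\end{equation}
The last term is at most $(C_1+2)\Psi(x)/C_2$. Also $e^{-cw}\le e^{-cC_2}\Psi(x)$ once $cC_2\ge1$.

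The sample consists of complete blocks $\cB_1,\dots,\cB_i$ and at most two incomplete ones. By (\ref{tails}), the incomplete blocks contribute $O(\log n/n)=o(\Psi(x))$ to $\hE(\bar h)$, and the blocks with $W_j>w$ contribute at most $Ce^{-cw}$. Combine this with (\ref{chernoff}) and (\ref{round}), using $e^{\vartheta w}\le n^{O(1)}$. For $C_2$ large enough, every $h\in\cH_n$ with $S(h)\le S$ satisfies
\[
-\hE(h)\le Ce^{Cx}\cE(h)+c_2\Psi(x)/2 .
\]
Adding this to (\ref{step1}) proves the proposition.
\end{proof}

We now prove the theorem. Let $\epsilon=\zeta(\log n/n)^{1/(\kappa+\gamma)}$, with $\zeta$ small, and take $h_0$ from Lemma \ref{lem_hard}. The summands of $\hE(0)$ are bounded by $\bar\ell_\epsilon(\xi_t)$. By Lemmas \ref{lem_V} and \ref{lem_cov}, $\hE(0)$ has mean $O(\epsilon^\kappa)$ and variance $O(\epsilon^\kappa/n)=o(\epsilon^{2\kappa})$. So $\hE(0)\le C\epsilon^\kappa$ with probability tending to one, where $C$ does not depend on $\zeta$.

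Let $h$ be an $S$-minimizer with $S\le c_3n/L$, where $c_3\leq1$. We may assume $S\le4LN^2$, since larger values give the same minimizers. If $S\chi\le c_1\epsilon^{-\gamma}$, Lemma \ref{lem_hard} gives $\cE(h)\ge c_1\epsilon^\kappa$.

Otherwise, $S$ is admissible for $\delta=\gamma/(2\kappa+2\gamma)$, and $x=S\chi/n$ satisfies
\[
\Psi(x)\ge\Psi(c_1\epsilon^{-\gamma}/n)\ge c\,\epsilon^{-\gamma}\frac{\log n}n=c\,\zeta^{-\kappa-\gamma}\epsilon^\kappa ,
\]
with $c$ independent of $\zeta$. For $\zeta$ small, $\hE(0)$ is then at most half of the right-hand side in Proposition \ref{prop_core}. Therefore $\cE(h)\gtrsim e^{-Cx}\Psi(x)$. If $x\le1$, this is $\gtrsim\epsilon^\kappa$. If $1<x\le c_3\log n$, it is $\gtrsim n^{-Cc_3}\ge\epsilon^\kappa$, provided $c_3$ is small. This proves the first assertion.

For the second, it remains to bound the sparsity of $\widehat h^{SP}_\lambda$. Comparison with the zero network gives
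\[
\lambda S(\widehat h^{SP}_\lambda)\le J(\widehat h^{SP}_\lambda)\le\hE(0)-\hE(\widehat h^{SP}_\lambda)+1/n\le2\bar M+1 .
\]
If $C$ is large then, with probability tending to one, $S(\widehat h^{SP}_\lambda)\le c_3n/L$ for all $\lambda\ge CL/n$. \qed

\subsection{Proof of Theorem \ref{thm_minimax}}
For the lower bound, take i.i.d.\ data with uniform inputs, and the family $\cG_\epsilon$ of Lemma \ref{lem_hard} with $\epsilon=\zeta n^{-1/(\kappa+\gamma)}$. By Lemma \ref{lem_V}, the Kullback--Leibler divergences between the laws of the sample are at most $Cn\epsilon^\kappa=C\zeta^{\kappa+\gamma}\epsilon^{-\gamma}$. For small $\zeta$, Fano's inequality \cite{Tsy} gives a risk of at least $c\epsilon^\kappa$.

For the upper bound, we use tests between the points of a net, in the tradition of Le Cam and Birg\'e \cite{Bir}, with a separate net for each size of the error.

\medskip\noindent\textbf{Step 1: The estimator.}
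Let $\epsilon=n^{-1/(\kappa+\gamma)}$, and let $\rho_j=2^j\epsilon$ for those $j\ge0$ with $\rho_j\le F$. Let $\mathcal M_j\subset\cG$ be a $\zeta\rho_j$-net of $\cG$ in sup-norm with $\log|\mathcal M_j|\lesssim\rho_j^{-\gamma}$, where $\zeta\le1/2$ is a small constant. For $h\in\cG$, let $h^{(j)}$ be a nearest point of $\mathcal M_j$. For $g,g'\in\mathcal M_j$, define
\[
D_j(g,g')=\{x:\rho_j\le|g(x)-g'(x)|\le5\rho_j\},\qquad
T_j(g,g')=\sum_{t=1}^n\ind_{D_j(g,g')}(X_t)\log\frac{f(Y_t-g(X_t))}{f(Y_t-g'(X_t))}.
\]
Note that $T_j(g,g')=-T_j(g',g)$. For a large constant $C_3$, set
\[
z_j=C_3\,(j+1+\rho_j^a\log^3n)\,(\rho_j^{-\gamma}+\log n).
\]
Accept $h\in\cG$ if $T_j(h^{(j)},g')\ge-z_j$ for all $j$ and all $g'\in\mathcal M_j$. Let $\widehat h$ be an accepted function, or $0$ if there is none. Acceptance depends only on $(h^{(j)})_j$, which takes finitely many values, so the choice can be made measurable.

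\medskip\noindent\textbf{Step 2: Deviations of the tests.}
We claim that, with probability at least $1-C/n$, for all $j$ and all $g'\in\mathcal M_j$,
\begin{equation}\label{tests}
T_j(h_0^{(j)},g')\ge cn\rho_j^\kappa P_{X_0}\big(D_j(h_0^{(j)},g')\big)-z_j .
\end{equation}
Write $\rho=\rho_j$, $g=h_0^{(j)}$, $D=D_j(g,g')$ and $\mu=P_{X_0}(D)$. The summands of $T_j(g,g')$ are
\[
U_t=\ind_D(X_t)\big[\ell_{(g'-h_0)(X_t)}(\xi_t)-\ell_{(g-h_0)(X_t)}(\xi_t)\big].
\]
On $D$ we have $\rho/2\le|g'-h_0|\le6\rho$ and $|g-h_0|\le\zeta\rho$. For small $\zeta$, Lemma \ref{lem_V} gives $\E U_t\ge c\rho^\kappa\mu$. Moreover, $|U_t|\le\ind_D(X_t)\Phi(\xi_t)$, where $\Phi=2\bar\ell_{(6\rho)\wedge(2F)}$ satisfies $\E\Phi(\xi_0)^2\le C\rho^\kappa$ and $\Phi\le C\rho^aM$.

Let $U'_t=U_t\ind_{M(\xi_t)\le C\log n}$, with $C$ large. Then $|\E U_t-\E U'_t|\le1/n$. With probability at least $1-1/n$, no $M(\xi_t)$ with $1\le t\le n$ exceeds $C\log n$, and then the truncation changes none of the statistics. The covariances of $(U'_t)$ are bounded in absolute value by $C\rho^\kappa\mu$, by the Cauchy--Schwarz inequality. At lag $i$ they are also bounded by $C\rho^\kappa e^{-c_0i/3}$, by Lemma \ref{lem_cov}. Use the first bound up to lag $C(j+1)$ and the second one beyond it. Since $n\rho^{\kappa+\gamma}=2^{j(\kappa+\gamma)}$, the quantity $v^2$ in (\ref{mpr}) satisfies
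\[
nv^2\lesssim(j+1)\,n\rho^\kappa\mu+\rho^{-\gamma}.
\]
Apply (\ref{mpr}) with $H=C(\rho^{-\gamma}+\log n)$, which is large enough for a union bound over $g'$ and $j$. The deviation of $\sum_tU'_t$ from its mean is at most
\[
C\Big(\sqrt{(j+1)\,n\rho^\kappa\mu H}+H+\rho^aH\log^3n\Big)\le\tfrac12\,n\,\E U_0+C'(j+1+\rho^a\log^3n)H .
\]
This proves (\ref{tests}).

\medskip\noindent\textbf{Step 3: Excess risk bound.}
On the event (\ref{tests}), $h_0$ is accepted. If $h$ is accepted, then $T_j(h_0^{(j)},h^{(j)})\le z_j$ by antisymmetry. The set $D_j(h_0^{(j)},h^{(j)})$ contains $\{2\rho_j<|h-h_0|\le4\rho_j\}$, so (\ref{tests}) gives
\[
\rho_j^\kappa\,P_{X_0}\big(2\rho_j<|h-h_0|\le4\rho_j\big)\lesssim z_j/n .
\]
These sets cover $\{|h-h_0|>2\epsilon\}$. There are $O(\log n)$ values of $j$, and
\[
\sum_jz_j\lesssim\epsilon^{-\gamma}\sum_j(j+1)2^{-j\gamma}+(1+\epsilon^{a-\gamma})\log^5n\lesssim\epsilon^{-\gamma}=n\epsilon^\kappa .
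\]
Hence $\cE(\widehat h)\lesssim\epsilon^\kappa$ on this event. Its complement contributes $O(1/n)$ to the expectation. \qed

\subsection{Proof of Theorems \ref{thm_NP} and \ref{thm_SP}}
For $\bar h\in\cN_S$, let $U_t=c_4\cE(\bar h)-\ell_{(\bar h-h_0)(X_t)}(\xi_t)$. By Lemma \ref{lem_V}, $\E e^{U_0/2}\le1$ if $c_4>0$ is small. Also $U_t\le CM(\xi_t)$. Lemma \ref{lem_laplace} and (\ref{kraft}) give
\[
\E\sum_{S\ge0}\sum_{\bar h\in\cN_S}\exp\Big(\frac{cn}{\log n}\big[c_4\cE(\bar h)-\hE(\bar h)\big]-C_1S\chi\Big)\le4 .
\]
By Jensen's inequality and (\ref{round}), for some $C_4\geq1$,
\begin{equation}\label{uniform}
\E\sup_{h\in\cH_n}\Big[c_4\cE(h)-\hE(h)-C_4\frac{S(h)\chi\log n}n\Big]\le C\frac{\log n}n .
\end{equation}

\noindent\textbf{1. The NPDNN estimator.}
For any fixed $h\in\cH_n(S)$, we have $\E\hE(\widehat h^{NP}_S)\le\cE(h)+1/n$. The upper bound follows from (\ref{uniform}) and Lemma \ref{lem_approx}.

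For the lower bound, Lemma \ref{lem_hard} with $c_1\epsilon^{-\gamma}=S\chi$ gives the term $(S\chi)^{-\kappa/\gamma}$. Next, apply Proposition \ref{prop_core} with $h_0=0$, so that $\hE(0)=0$. Since $x=S\chi/n\le n^{-\delta/2}$, we have $\Psi(x)\gtrsim x\log n$. This gives the term $S\chi\log n/n$.

\medskip\noindent\textbf{2. The SPDNN estimator.}
Take $C_*=2C_4$. Then the last term in the bracket of (\ref{uniform}) is at most $J(h)/2$. Writing $\widehat h=\widehat h^{SP}_\lambda$, we get for any fixed $h\in\cH_n$,
\[
\E\big[c_4\cE(\widehat h)+J(\widehat h)/2\big]\le\E\big[\hE(\widehat h)+J(\widehat h)\big]+C\frac{\log n}n\le\cE(h)+J(h)+C'\frac{\log n}n .
\]
This is (\ref{oracle}). Now let $y=\lambda/\chi$, so that $\log n/n\le y\le n^{-\delta}$. The integer $S=\lfloor y^{-\gamma/(\kappa+\gamma)}/\chi\rfloor$ is admissible, with a smaller value of $\delta$. Lemma \ref{lem_approx} bounds the right-hand side of (\ref{oracle}) by a multiple of $(S\chi)^{-\kappa/\gamma}+\lambda S+y\lesssim\psi(y)$.

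For the lower bound, take uniform inputs, $\epsilon=\zeta y^{1/(\kappa+\gamma)}$, and $h_0$ from Lemma \ref{lem_hard}. Since $\log n/n=o(\epsilon^\kappa)$, the choice $h=0$ in (\ref{oracle}) gives $\lambda\,\E S(\widehat h)\le C\epsilon^\kappa$. Equivalently, $\E S(\widehat h)\chi\le C\zeta^{\kappa+\gamma}\epsilon^{-\gamma}$. For small $\zeta$, Markov's inequality shows that $S(\widehat h)\chi\le c_1\epsilon^{-\gamma}$ with probability at least $1/2$. On this event, $\cE(\widehat h)\ge c_1\epsilon^\kappa\gtrsim\psi(y)$. \qed

\end{document}
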